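# EXACT GIBBS DECISIONS UNDER GAUSSIAN SCORE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gibbs distribution computed from estimated scores differs from its population counterpart. Existing dimension-free certificates need order $\Delta^2/(\tau^2\epsilon)$ observations for Kullback–Leibler (KL) error $\epsilon$, where $\tau$ is the temperature and $\Delta^2$ is the largest variance of a score difference. We show that the decision itself need not inherit any of this error. For every known Gaussian covariance, one sequential rule outputs an action whose law is *exactly* the population Gibbs distribution, whatever the unknown scores are. Its cost is governed by the largest eigenvalue $\lambda$ of the Gibbs feature covariance near the true scores, and the diameter enters only through a logarithm. Over a score class, the minimax expected cost lies between $\lambda/\tau^2$ and $1+4(\lambda/\tau^2)\log(e\Delta^2/\lambda)$, and the logarithm cannot be removed. With a fixed budget, the KL error of the action's law decays exponentially. We also determine the best tail exponent of the sample size, which is $\pi^2\tau^2/(2\Delta^2)$ for every action set and covariance. Consequences include instance optimality under independent noise, exact matroid bases from logarithmically many observations per element, exact planning with polylogarithmic horizon dependence, and a faster Bernoulli factory for exponential weights.

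## 1 INTRODUCTION

An entropy-regularized agent is meant to choose actions from a Gibbs distribution, but it sees the underlying scores only through noisy data. Anonymous (2027) proved a sharp concentration inequality for the KL error of the distribution obtained by substituting Gaussian estimates. That result gives sample complexity of order $\Delta^2/(\tau^2\epsilon)$, and its authors ask for instance-adaptive quantities to replace the diameter $\Delta$. Expected rewards, visitation frequencies and incentives, however, depend only on the law of the action finally taken. This suggests a different question: *How many noisy observations does it take to act exactly as if the scores were known?*

The answer is finite in expectation, and it is often exponentially smaller than the budget needed for an accurate plug-in policy. Consider $d$ independent binary choices. The plug-in policy needs order $d$ observations of each score before its KL error falls below one. An exact decision needs order $\log d$. We show that a logarithmic budget also suffices without independence, whenever the feature covariance stays bounded in operator norm under changes of the scores.

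The construction keeps one moving average of the scores and another of its own recent policies. Each action is penalized by half the variance of its estimated score difference from the recently favored actions. With this penalty, the estimation error becomes exactly the driving noise of a Langevin diffusion whose equilibrium reproduces the population policy. Our contributions are:

- We construct one rule that is exact for all scores. Its cost adapts to a local spectral quantity and is locally minimax up to a logarithm.
- We show that the logarithm is necessary, and that fixed-budget rules need order $\log(1/\epsilon)$ observations for KL error $\epsilon$.
- We find the optimal tail exponent of an exact rule. It depends on the model only through $\Delta/\tau$.
- We give applications to independent errors, matroids, deterministic planning, and bounded rewards of unknown law.

These guarantees concern one action, averaged over the data. They do not produce a reusable probability vector, and we obtain independent decisions by using fresh observations.

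## 2 Problem setup: exact decisions from noisy scores

There are $k\ge2$ actions with known reference probabilities $q_i>0$ and unknown scores $r\in\mathbb R^k$. We observe independent vectors $Y_1,Y_2,\ldots\sim N(r,\Sigma)$, where $\Sigma$ is known and may be singular. Dividing all scores by the temperature, **we set $\tau=1$**. To restore units, divide every variance below by $\tau^2$. The Gibbs map is

$$p_i(y)=\frac{q_ie^{y_i}}{\sum_jq_je^{y_j}} .$$

Write $\Sigma=AA^\top$, and call the rows $a_i\in\mathbb R^d$ of $A$ the features. Let $G\sim N(0,I_d)$, and define

$$\Gamma_{ij}=\|a_i-a_j\|^2,\qquad \Delta^2=\max_{i,j}\Gamma_{ij},\qquad \lambda(y)=\|\operatorname{Cov}_{p(y)}(a)\|_{\rm op}\le\frac{\Delta^2}{4}. \tag{1}$$

Thus $\Gamma_{ij}$ is the variance of an observed score difference. We assume $\Delta>0$, since otherwise one observation reveals $p(r)$. With $\bar a(y)=\sum_ip_i(y)a_i$, the log-partition remainder studied by Anonymous (2027) is

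$$B_r(\theta)=D\big(p(r)\,\|\,p(r+A\theta)\big)=\log\sum_ip_i(r)e^{\langle a_i-\bar a(r),\theta\rangle}. \tag{2}$$

A *rule* reads observations until an almost surely finite stopping time $N$ and then outputs an action $I$. It may use auxiliary randomness. It is *exact* if

$$\mathbb P_r\{I=i\}=p_i(r)\qquad\text{for all }i\text{ and all }r\in\mathbb R^k .$$

Its cost at $r$ is $\mathbb E_rN$. We count observations and make no claim about running time.

Joining the partial sums of the observations by independent Brownian bridges of covariance $\Sigma$ produces a process $S_t=rt+AW_t$, with $W$ a standard Brownian motion. A rule that watches $S$ until time $T$ uses $\lceil T\rceil$ observations.

A *score class* is a nonempty set $\mathcal R\subseteq\mathbb R^k$ that is closed under adding vectors $A\theta$, multiples of $\mathbf 1$, and multiples of $\operatorname{diag}\Sigma$. One example is $\mathbb R^k$. When all scores have equal variance, every linear reward model $\{r_0+A\theta+c\mathbf 1\}$ is another. Put

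$$\lambda_*=\sup_{r\in\mathcal R}\lambda(r),\qquad \mathsf N(\mathcal R)=\inf_{\text{exact rules}}\ \sup_{r\in\mathcal R}\mathbb E_rN .$$

## 3 From plug-in error to exact decisions

### 3.1 The plug-in rule as a baseline

Let $\bar Y\sim N(r,\Sigma/n)$ be a sample mean. An action drawn from $p(\bar Y)$ has law $\mathbb Ep(\bar Y)$, and Lemma A.2 gives

$$e^{-\Delta^2/(2n)}\,p_i(r)\le \mathbb Ep_i(\bar Y)\le e^{\Delta^2/(2n)}\,p_i(r). \tag{3}$$

A second-order Taylor expansion shows that a bias of order $1/n$ is present in general. Averaging over the data therefore improves the plug-in KL error from order $1/n$ to order $1/n^2$, but no further.

### 3.2 Two obstacles

The first obstacle is analytic. The output probabilities of a fixed-budget rule are entire functions along Gaussian shifts, whereas the Gibbs map has complex poles. No fixed-budget rule is exact.

The second obstacle is size. For $d$ binary choices, $\Delta^2$ grows like $d$ while $\lambda_*$ stays constant. At budgets far below $\Delta^2$, the fitted and population policies can be nearly singular. An argument that treats one as a small perturbation of the other cannot reach the scale $\lambda_*$.

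### 3.3 Main result: exact decisions at spectral cost

Define

$$\bar\lambda_n(r)=\mathbb E\max_{\nu}\ \lambda\Big(r+\frac{AG}{\sqrt n}-\frac{\Gamma\nu}{2n}\Big),\qquad n_*(r)=\min\Big\{n\in\{1,2,4,\ldots\}:\bar\lambda_n(r)\le \frac n{16}\Big\}, \tag{4}$$

where $\nu$ ranges over probability vectors on the actions. The argument of $\lambda$ is a size-$n$ score estimate minus a variance penalty. By (1), $n_*(r)\le\max\{1,8\Delta^2\}$.

**Theorem 3.1 (Exact Gibbs decisions).** *For every $q$ and $\Sigma$ there is one exact rule such that, for all $r$,*

$$\mathbb E_rN\le 25\,n_*(r)\Big[1+\log\Big(1+\frac{8\Delta^2}{n_*(r)}\Big)\Big]. \tag{5}$$

*Conversely, every exact rule satisfies, for all $r$,*

$$\mathbb E_rN\ \ge\ \sup_{\theta\ne0}\frac{2B_r(\theta)}{\|\theta\|^2}\ \ge\ \lambda(r). \tag{6}$$

The rule does not know $n_*(r)$. To compare the two bounds, suppose $n_*(r)\ge2$ and take $n=n_*(r)/2$. The test in (4) fails at this $n$. By (6), the cost of any exact rule at the perturbed scores in (4), maximized over $\nu$ and averaged over $G$, exceeds $n_*(r)/32$. In this sense (5) is locally minimax up to the logarithm.

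**Corollary 3.2 (Minimax cost and fixed budgets).** *For every score class,*

$$\lambda_*\le\mathsf N(\mathcal R)\le1+4\lambda_*\log\frac{e\Delta^2}{\lambda_*},\qquad\text{and}\qquad \frac{\Delta^2}{4}\le \mathsf N(\mathbb R^k)\le1+\frac e2\Delta^2. \tag{7}$$

*For each integer $n\ge2\lambda_*$, there is a rule using $n$ observations whose output law $\widetilde p$ satisfies, for every $r\in\mathcal R$,*

$$\max\{D(p(r)\|\widetilde p),\,D(\widetilde p\|p(r))\}\le\frac{\Delta^4}{\lambda_*^2}\,e^{-n/\lambda_*}. \tag{8}$$

For unrestricted scores and $\epsilon\le1$, a budget of $\frac{\Delta^2}{4\tau^2}\log\frac{16}{\epsilon}$ in the original units therefore gives KL error at most $\epsilon$.

**Sharpness.** The logarithmic dependence on both size and accuracy is necessary.

**Proposition 3.3 (The logarithm is necessary).** *Take actions $x\in\{-1,1\}^d$, uniform $q$, features $a_x=\sigma x$, and the class $\mathcal R$ of scores $r_x=\langle x,h\rangle+c$. Then $\lambda_*=\sigma^2$, $\Delta^2=4d\sigma^2$, and*

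$$\mathsf N(\mathcal R)\ge\frac{\lambda_*}{170}\log\frac{2\Delta^2}{\lambda_*}.$$

*A rule using $n$ observations with KL error at most $\epsilon\le1/8$ on $\mathcal R$, in either direction, must have*

$$n\ge\sigma^2\Big(\frac1{\pi^2}\log\frac d\epsilon-1\Big). \tag{9}$$

For the tail of the sample size, we obtain the exact constant in every model.

**Theorem 3.4 (Optimal tail exponent).** *There is a universal constant $C$ such that, for every $q$ and $\Sigma$, some exact rule satisfies*

$$\sup_r\mathbb P_r\{N>n\}\le C\exp\Big(-\frac{\pi^2n}{2\Delta^2}+\frac{C\sqrt n}{\Delta}\Big),\qquad n=1,2,\ldots \tag{10}$$

*For every $q$ and $\Sigma$, no exact rule has $\sup_r\mathbb P_r\{N>n\}=O(e^{-\gamma n})$ with $\gamma>\pi^2/(2\Delta^2)$.*

This is the exponent of the classical two-boundary sequential test between the two most uncertain actions. Further actions, however many and however correlated, do not lower it.

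## 4 Why the noise can be removed

The rule of Theorem 3.1 runs in rounds. Here we define it and describe its three ingredients; the proofs are in Section A.

**A variance-penalized moving average.** A round has real parameters $n>0$ and $\ell\ge0$ and uses fresh data of duration $n+\ell$. It first forms a mean $\bar Y\sim N(r,\Sigma/n)$. Restarting the clock, it updates the moving average

$$dM_t=\frac2n\,(dS_t-M_t\,dt),\qquad M_0=\bar Y. \tag{11}$$

For each action $i$, and with the same path $M$, it solves

$$\pi^i_t=p\Big(M_t-\frac{\Gamma\nu^i_t}{2n}\Big),\qquad \dot\nu^i_t=\frac2n(\pi^i_t-\nu^i_t),\qquad \nu^i_0=e_i. \tag{12}$$

This is a Lipschitz ordinary differential equation. Its solution is a convex combination of $e_i$ and past policies, so it remains a probability vector. The round returns the stochastic matrix $K(i,j)=\pi^i_\ell(j)$, which is computed from the data alone. The central identity is

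$$p(r)\,\mathbb E_rK=p(r)\qquad\text{for all }r,\ n,\ \ell. \tag{13}$$

It holds at every noise level, because the feedback in (12) turns the noise in (11) into the noise of a stationary Langevin diffusion.

**Forgetting the initial action.** All rows of $K$ are driven by the same data, so their differences obey a differential inequality with no noise term. They contract whenever the largest eigenvalue of the feature covariance is below $n$. The diameter controls only their initial separation, which explains why it appears inside a logarithm.

**Exact stopping.** Let $K_m$ be the matrix from round $m$. Extract the part common to all its rows:

$$\alpha_m=\sum_j\min_iK_m(i,j),\qquad \mu_m(j)=\frac{\min_iK_m(i,j)}{\alpha_m},\qquad K_m=\alpha_m\mathbf 1\mu_m+(1-\alpha_m)Q_m. \tag{14}$$

Here $Q_m$ is stochastic, and is arbitrary if $\alpha_m=1$. After round $m$, stop with probability $\alpha_m$. On stopping, draw the action from $\mu_mQ_{m-1}\cdots Q_1$. Identity (13) makes the output exact for any deterministic schedule that terminates. The schedule can therefore search for the right $n$ without introducing bias.

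## 5 Consequences and extensions for decision making

Proofs for this section are in Section C.

### 5.1 Instance optimality under independent errors

For independent errors, the logarithm disappears and the bounds match at every score vector.

**Theorem 5.1 (Independent errors).** *Let $\Sigma=\sigma^2I$, and put $v(r)=\max_i\min\{p_i(r),1-p_i(r)\}$ and $L(r)=\log(1/v(r))$. Every exact rule has*

$$\mathbb E_rN\ge\max\{1,\ \sigma^2/(8L(r))\}\quad\text{for all }r,$$

*and one exact rule has $\mathbb E_rN\le3\max\{1,\ 104\,\sigma^2/L(r)\}$ for all $r$.*

With $k$ equally likely actions, the cost is of order $1+\sigma^2/\log k$, which decreases as actions are added. Here $\lambda(r)=\sigma^2/k$. Thus the eigenvalue at $r$ alone does not determine the cost, which is why (4) also examines nearby scores.

### 5.2 Structured action spaces

Suppose the actions are the bases of a matroid of rank $\rho$, such as spanning trees or subsets of fixed size. Let $q$ be uniform and let each score be a sum of unknown element rewards. One observation reports every element reward with an independent $N(0,\sigma^2)$ error.

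**Corollary 5.2 (Matroid bases).** *There is an exact rule with $\mathbb EN\le1+4\sigma^2\log(2e\rho)$ for all element rewards.*

The squared diameter can be as large as $2\rho\sigma^2$, so the dependence on rank improves exponentially over a diameter bound. No product structure is needed.

### 5.3 Entropy-regularized planning

In a deterministic MDP with a fixed initial state, the soft-optimal trajectory law is the Gibbs distribution of total reward. Suppose each time-indexed reward is observed with an independent $N(0,\sigma^2)$ error. At horizon $H$ we have $\Delta^2\le2H\sigma^2$, so (7) gives an exactly soft-optimal trajectory at cost at most $1+eH\sigma^2$. The local bound (5) can be much smaller.

**Corollary 5.3 (Polylogarithmic horizon dependence).** *Suppose the state and action sets $\mathcal S,\mathcal A$ are finite, the rewards lie in $[-R,R]$, and any state can be reached from any state in exactly $h_0$ steps throughout the horizon. Then the rule of Theorem 3.1 has*

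$$\mathbb EN\le C\log^2(2H),$$

*where $C$ depends only on $|\mathcal S|,|\mathcal A|,h_0,R$ and $\sigma$.*

The guarantee concerns the law of the entire trajectory, with no averaging over decisions.

### 5.4 Bounded rewards of unknown law

When reward coordinates can be sampled separately, neither Gaussianity nor a known variance is needed. We display $\tau$ in this statement.

**Corollary 5.4 (Exponential weights from samples).** *Given sample access to $k$ unknown distributions on $[0,1]$ with means $r_i$, one can output $i$ with probability exactly proportional to $q_ie^{r_i/\tau}$ using at most $3k(1+e/\tau^2)$ samples in total, in expectation. For matroid bases with such element rewards, $3+12\tau^{-2}\log(2e\rho)$ expected samples per element suffice.*

For the first task, the fast exponential Bernoulli race of Dughmi et al. (2017) uses $O(k^2\tau^{-4}\log(k/\tau))$ samples.

## 6 Related work

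Our results connect the statistical analysis of Gibbs policies with exact simulation.

**Noisy Gibbs policies.** Anonymous (2027) identifies the remainder (2) and its sharp concentration at the diameter scale. J. Liu (2026) and Chu & Raginsky (2026) give geometry-dependent bounds for entropic transport and expected soft maxima. A. Liu (2026) studies the sample complexity of learning KL-regularized policies. These works describe fitted policies or their values. Our target is the law of the decision, and the remainder reappears as the information lower bound (6).

**Exact simulation from unknown means.** Bernoulli factories go back to Keane & O'Brien (1994), and Dughmi et al. (2017) is the closest work on exponential weights. Nacu & Peres (2005) relate exponential tails to analyticity using monotone polynomial envelopes. Theorem 3.4 follows their strategy and adds the exact exponent, with bounds uniform in the number of actions. Inverting Gaussian smoothing by a series is classical in unbiased estimation (Stefanski, 1989). The proof of (6) is Wald's (1945) change-of-measure argument; see Mendo (2019) for a related bound on factories.

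**Evidence accumulation.** Two-boundary drift-diffusion gives exact binary logit choice, and Baldassi et al. (2020) obtain approximate multi-alternative softmax from repeated binary comparisons. Equations (11)–(12) resemble the leaky competing accumulator of Usher & McClelland (2001), with inhibition matrix $\Gamma$.

**Sampling with noise and Gaussian smoothing.** Ceperley & Dewing (1999) preserve detailed balance under Gaussian energy errors by subtracting half a variance. Our round with $\ell=0$ is a multi-alternative version of this idea. Its average is the auxiliary-variable Gibbs step behind the proximal sampler (Lee et al., 2021). Using estimation error as Langevin noise appears in Ahn et al. (2012). Covariance bounds under tilts are a standard route to convexity and mixing (Bauerschmidt & Bodineau, 2019; Chen & Eldan, 2022). The stopping step is coupling from the past (Propp & Wilson, 1996), in the multigamma form of Murdoch & Green (1998).

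Chen et al. (2026) obtain high-accuracy log-concave sampling from stochastic queries, and Vence-Nogueira (2026) samples Gaussian tilts exactly from noiseless ones. To our knowledge, the spectral bound on the number of observations, the necessity of its logarithm, and the exponent in (10) are new.

## 7 Discussion and conclusion

Gaussian score noise perturbs a fitted Gibbs policy, but it need not perturb the Gibbs decision. Exact decisions cost $O(1+\Delta^2/\tau^2)$ observations in the worst case, and the diameter can be replaced by a local eigenvalue at the price of one logarithm. For general covariances, our bounds match over classes and neighborhoods; we prove pointwise optimality only for independent errors of equal variance. A pointwise characterization under correlation, unknown correlated noise, and stochastic transitions are not covered here.

## A Proof of Theorem 3.1

We prove invariance, contraction and exact stopping in turn, and then choose the schedule. Throughout this section, $r$ is fixed and $p=p(r)$.

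### A.1 Invariance and contraction within a round

**Lemma A.1 (Invariance).** *In every round, $M_t\sim N(r,\Sigma/n)$ for all $t$, and $p\,\mathbb EK=p$.*

*Interpretation.* If the initial action has the correct law, the final action has it too. The hidden diffusion in the proof depends on $r$, but the rule never needs to evaluate it.

*Proof.* Write $\bar Y=r+AO_0$, with $O_0\sim N(0,I/n)$ independent of $W$. Then $M_t=r+AO_t$, where

$$dO_t=-\frac2nO_t\,dt+\frac2n\,dW_t .$$

This Ornstein–Uhlenbeck process has invariant law $N(0,I/n)$, which proves the first claim.

Let $\varphi_n$ be the density of $N(0,I/n)$. Consider the joint law of an action $j$ and a vector $\theta$ with density $p_j\varphi_n(\theta-a_j/n)$. Denote its $\theta$-marginal by $f$. The conditional law of the action and its feature mean are

$$P(j\mid\theta)\propto p_j\exp\Big(\langle a_j,\theta\rangle-\frac{\|a_j\|^2}{2n}\Big),\qquad m(\theta)=\sum_jP(j\mid\theta)a_j .$$

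Differentiation gives

$$\nabla\log f(\theta)=m(\theta)-n\theta,\qquad \nabla m(\theta)=\operatorname{Cov}_{P(\cdot\mid\theta)}(a). \tag{15}$$

For a probability vector $\nu$, we have $(\Gamma\nu)_j=\|a_j\|^2-2\langle a_j,A^\top\nu\rangle+c$, where $c$ does not depend on $j$. Hence

$$p\Big(M_t-\frac{\Gamma\nu}{2n}\Big)=P\Big(\cdot\ \Big|\ O_t+\frac{A^\top\nu}{n}\Big). \tag{16}$$

Put $b^i_t=A^\top\nu^i_t$ and $\theta^i_t=O_t+b^i_t/n$. Then $\pi^i_t=P(\cdot\mid\theta^i_t)$, and (12) gives

$$\dot b^i_t=\frac2n\big(m(\theta^i_t)-b^i_t\big),\qquad\text{so that}\qquad d\theta^i_t=\frac{2}{n^2}\nabla\log f(\theta^i_t)\,dt+\frac2n\,dW_t. \tag{17}$$

Since $2/n^2=\frac12(2/n)^2$, this is a Langevin diffusion with invariant density $f$. Its drift is smooth and globally Lipschitz by (15).

Now take $i\sim p$, independently of the data. Then $\theta_0^i=O_0+a_i/n$ has density $f$ and is independent of $W$. Therefore $\theta^i_\ell$ also has density $f$, and

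$$\sum_ip_i\,\mathbb EK(i,j)=\int P(j\mid\theta)f(\theta)\,d\theta=p_j.\qquad\square$$

**Lemma A.2 (Contraction).** *Let $\Lambda_t=\max_\nu\lambda(M_t-\Gamma\nu/(2n))$. For every realization of the data and all $i,i',j$,*

$$\Big|\log\frac{K(i,j)}{K(i',j)}\Big|\le\omega:=\frac{\Delta^2}{n}\exp\Big(-\frac2n\int_0^\ell\Big(1-\frac{\Lambda_t}{n}\Big)dt\Big). \tag{18}$$

*Consequently the overlap in (14) satisfies $\alpha\ge e^{-\omega}$. If $\ell=0$, then $\alpha\ge e^{-\Delta^2/(2n)}$. Moreover, (3) holds for every real $n>0$.*

*Interpretation.* The rows approach each other in ratio, entry by entry. No union bound over actions is needed.

*Proof.* Let $z_t=b^i_t-b^{i'}_t$. Each point on the segment between $\theta_t^i$ and $\theta_t^{i'}$ has the form $O_t+A^\top\nu/n$ for a probability vector $\nu$. By (15) and (16), $\|\nabla m\|_{\rm op}\le\Lambda_t$ on this segment. Thus (17) gives

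$$\frac12\frac d{dt}\|z_t\|^2\le-\frac2n\Big(1-\frac{\Lambda_t}n\Big)\|z_t\|^2,\qquad\|z_0\|\le\Delta .$$

Grönwall's inequality yields $\Delta\|z_\ell\|/n\le\omega$.

As a function of $j$, the log-ratio in (18) equals $\langle a_j,z_\ell\rangle/n$ plus a constant, so its range has length at most $\omega$. Both rows sum to one, so the log-ratio takes a nonnegative value and a nonpositive value. This proves (18). Summing $\min_iK(i,j)\ge e^{-\omega}K(1,j)$ over $j$ gives $\alpha\ge e^{-\omega}$.

If $\ell=0$, row $i$ is $p(\bar Y-\Gamma e_i/(2n))$, and every penalty lies in $[0,\Delta^2/(2n)]$. Each entry $K(i,j)$ is therefore within a factor $e^{\Delta^2/(2n)}$ of $p_j(\bar Y)$. This gives the overlap bound. Averaging over the data and over $i\sim p$ gives (3), by Lemma A.1. $\square$

### A.2 Exact stopping and the schedule

**Lemma A.3 (Exact stopping).** *Run any deterministic schedule of rounds with the stopping step (14). The probability of continuing beyond round $J$ is $\prod_{m\le J}(1-\mathbb E\alpha_m)$. If this product tends to zero, the output has law $p$.*

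*Interpretation.* Later rounds are treated as lying further in the past. Stopping identifies a step at which the unknown earlier action no longer matters.

*Proof.* The rounds are independent, which gives the first claim. Put $\bar\mu_m=\mathbb E[\alpha_m\mu_m]$ and $\bar Q_m=\mathbb E[(1-\alpha_m)Q_m]$. Lemma A.1 says that $p=\bar\mu_m+p\bar Q_m$ for every $m$. Substituting repeatedly gives

$$p=\sum_{m\le J}\bar\mu_m\bar Q_{m-1}\cdots\bar Q_1+p\,\bar Q_J\cdots\bar Q_1 .$$

By independence, the $j$th entry of the $m$th summand is the probability of stopping at round $m$ with output $j$. The last term is nonnegative and has total mass $\prod_{m\le J}(1-\mathbb E\alpha_m)$. Let $J\to\infty$. $\square$

*Proof of Theorem 3.1.* Set $\ell(n)=n\log(1+8\Delta^2/n)$ and $c(n)=n+\ell(n)$. Stage $s=0,1,2,\ldots$ runs one round $(n,\ell(n))$ for each $n=1,2,4,\ldots,2^s$.

Consider a round with $n=n_*(r)=2^{s_*}$. Lemma A.1 gives $\mathbb E\Lambda_t=\bar\lambda_n(r)\le n/16$. By Markov's inequality, the average of $\Lambda_t$ over $[0,\ell(n)]$ is at most $n/2$ with probability at least $7/8$. On this event,

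$$\omega\le(\Delta^2/n)e^{-\ell(n)/n}\le1/8 .$$

Thus $\mathbb E\alpha\ge(7/8)^2\ge3/4$. Every stage from $s_*$ onward contains such a round, so stage $s_*+u$ is reached with probability at most $4^{-u}$. The rule terminates for every $r$, and it is exact by Lemma A.3.

For integers $u\ge0$, we have $c(2^un)\le2^uc(n)$ and $c(2^{-u}n)\le(1+u)2^{-u}c(n)$. The total duration through stage $s$ is therefore at most

$$\sum_{u=0}^s(1+u)\,c(2^{s-u})\le c(2^s)\sum_{u\ge0}(1+u)^22^{-u}=12\,c(2^s).$$

Hence $\mathbb ET\le\sum_{u\ge0}4^{-u}\cdot12\cdot2^uc(n_*)=24\,c(n_*)$. Since $N\le T+1$ and $c(n_*)\ge1$, this proves (5).

For (6), we may assume $\mathbb E_rN<\infty$. The KL divergence between single observations under $r$ and $r+A\theta$ is at most $\|\theta\|^2/2$. By Wald's identity, the divergence between the stopped experiments is at most $\mathbb E_rN\,\|\theta\|^2/2$. By data processing and exactness, it is at least $B_r(\theta)$. Finally, $B_r(\theta)=\frac12\theta^\top\operatorname{Cov}_p(a)\theta+o(\|\theta\|^2)$, which gives the second inequality. $\square$

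*Proof of Corollary 3.2.* The lower bounds follow from (6). For $\mathcal R=\mathbb R^k$, letting $p$ approach the uniform law on a diametral pair shows that $\lambda_*=\Delta^2/4$.

If $r\in\mathcal R$, then $M_t-\Gamma\nu/(2n)\in\mathcal R$, so $\Lambda_t\le\lambda_*$. A round with first parameter $2\lambda_*$ therefore has

$$\omega\le\bar\omega:=\frac{\Delta^2}{2\lambda_*}e^{-\ell/(2\lambda_*)} .$$

Repeat this round with $\ell=2\lambda_*\log(\Delta^2/\lambda_*)$. Then $\alpha\ge e^{-1/2}$, and the expected duration is at most $2e^{1/2}\lambda_*\log(e\Delta^2/\lambda_*)$. The rule also terminates outside $\mathcal R$, because $\Lambda_t\le\Delta^2/4$ keeps $\omega$ bounded. For $\mathbb R^k$, repeat the round $(\Delta^2/2,0)$, for which $\alpha\ge1/e$. This proves (7).

For (8), run the single round $(2\lambda_*,\,n-2\lambda_*)$ and draw from its first row. Average (18) over the data and over $i'\sim p$. Lemma A.1 gives $e^{-\bar\omega}p_j\le\widetilde p_j\le e^{\bar\omega}p_j$. Hoeffding's lemma, applied to the log-ratio, bounds both divergences by

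$$\frac{\bar\omega^2}2=\frac{e^2}{8}\,\frac{\Delta^4}{\lambda_*^2}\,e^{-n/\lambda_*},$$

and $e^2<8$. $\square$

## B Sharpness and the optimal tail exponent

### B.1 Proof of Proposition 3.3

The coordinates of $x$ are independent with means $\tanh h_l$, so $\lambda_*=\sigma^2$. Take $c=0$. A sufficient statistic for $n$ observations is then $y=h+\sigma G/\sqrt n$.

We use the Hellinger metric, $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Its square is jointly convex, subadditive over products, and decreased by randomization. It is at most either KL divergence, and at most twice the total variation distance. We prove (9) under the weaker assumption that the squared Hellinger error is at most $\epsilon$ for every $h$.

Let $t=\pi^{-1}\log(d/\epsilon)$. If $t<\pi$, then (9) is trivial, so assume $t\ge\pi$. With $\varphi$ the standard normal density, consider two priors under which the $h_l$ are independent with density $\varphi(u)(1\pm\sin tu)$.

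*The target laws are far apart.* Under these priors, the coordinates of $x$ are independent with means $\pm\beta$, where

$$\mathrm i\beta=\int_{\mathbb R}\varphi(z)\tanh(z)e^{\mathrm itz}\,dz .$$

Move the contour to $\mathbb R+\mathrm i\pi$. It crosses one pole of $\tanh$, at $\mathrm i\pi/2$, with residue one. On the new line $|\tanh|\le1$, so

$$\beta\ge\sqrt{2\pi}\,e^{\pi^2/8}e^{-\pi t/2}-e^{\pi^2/2-\pi t}\ge7e^{-\pi t/2}.$$

Thus $d\beta^2\ge49\epsilon$. The two averaged target laws have squared Hellinger distance

$$2\big(1-(1-\beta^2)^{d/2}\big)\ge2(1-e^{-49\epsilon/2})\ge15\epsilon,$$

where the last step uses concavity on $0\le\epsilon\le1/8$.

*The data laws are close.* Under the prior $\varphi$, the posterior of $h_l$ is Gaussian with variance $w=(1+n/\sigma^2)^{-1}$. The two marginal densities of $y_l$ therefore equal a common Gaussian density times $1\pm g(y_l)$, where $|g|\le e^{-t^2w/2}$. Since $(\sqrt{1+g}-\sqrt{1-g})^2\le2g^2$, the two laws of $y$ have squared Hellinger distance at most $2de^{-t^2w}$.

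The triangle inequality now gives

$$\sqrt{15\epsilon}\le2\sqrt\epsilon+\sqrt{2de^{-t^2w}} .$$

Hence $de^{-t^2w}\ge\epsilon$, that is, $t^2w\le\pi t$. This is (9).

Finally, suppose an exact rule has cost at most $b$ on $\mathcal R$. Truncating it after $\lfloor16b\rfloor$ observations changes its output law by at most $1/16$ in total variation. Applying (9) with $\epsilon=1/8$ gives $16b+\sigma^2\ge\sigma^2\pi^{-2}\log(8d)$. Since $b\ge\sigma^2$ by (6) and $17\pi^2<170$, the bound on $\mathsf N(\mathcal R)$ follows. $\square$

### B.2 Dimension-free bounds on high derivatives

Let $\mathcal L=\sum_{l,l'}\Sigma_{ll'}\partial_l\partial_{l'}$. In this section and the next, $C$ and $C'$ denote universal constants.

**Lemma B.1.** *If $\Delta=1$, then for all $y$, $i$ and $j\ge1$,*

$$|\mathcal L^jp_i(y)|\le(2j)!\,\pi^{-2j}e^{C\sqrt j}\,p_i(y).$$

*Interpretation.* The range of the score errors may grow with $k$. Their effective range under the Gibbs weights is bounded by two copies of the remainder (2), and this does not grow with $k$.

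*Proof.* Put $\xi_l=\langle a_l-\bar a(y),G\rangle$ and $b_\pm=B_y(\pm G)\ge0$. Define

$$w=b_++b_-,\qquad c=\frac{b_+-b_-}{2},\qquad R=\frac{\pi}{w+400}.$$

Fix $G$, and write $\xi_l-c=u_l+\eta_l$, where $u_l$ is the nearest point of $[-w/2,w/2]$. Under $l\sim p(y)$, Markov's inequality gives $\mathbb P_l\{|\eta_l|>x\}\le2e^{-x}$. Consequently $\mathbb E_l(e^{R|\eta_l|}-1)\le2R/(1-R)\le4R$.

For complex $\zeta$ with $|\zeta|\le R$, we have $|\zeta u_l|\le\pi/2-200R$. Therefore

$$\operatorname{Re}e^{\zeta u_l}\ge e^{-\pi/2}\sin(200R)\ge26R,\qquad \mathbb E_l\big|e^{\zeta(u_l+\eta_l)}-e^{\zeta u_l}\big|\le4e^{\pi/2}R\le20R .$$

It follows that $|\mathbb E_le^{\zeta(\xi_l-c)}|\ge R$. Since $|c|\le w/2$, the function

$$\zeta\mapsto p_i(y+\zeta AG)=p_i(y)\,\frac{e^{\zeta(\xi_i-c)}}{\mathbb E_le^{\zeta(\xi_l-c)}}$$

is analytic on the disc and bounded there by $p_i(y)e^{\pi/2+|\xi_i|}/R$. By Wick's formula, its $2j$th derivative at zero has mean $(2j-1)!!\,\mathcal L^jp_i(y)$. Cauchy's estimate gives

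$$|\mathcal L^jp_i(y)|\le p_i(y)\,\frac{(2j)!\,e^{\pi/2}}{(2j-1)!!\,\pi^{2j+1}}\ \mathbb E\big[(w+400)^{2j+1}e^{|\xi_i|}\big]. \tag{19}$$

The gradient of $w(G)$ is a difference of two feature means, so $w$ is $1$-Lipschitz. Jensen's inequality gives $\mathbb Ew\le1$. By Gaussian concentration, $(w-1)_+$ is stochastically smaller than a variable $\chi$ with $\mathbb P\{\chi>x\}=e^{-x^2/2}$.

Bound $e^{|\xi_i|}$ by $e^{\xi_i}+e^{-\xi_i}$. Each of these weights shifts $G$ by a vector of norm at most one and contributes a factor at most $e^{1/2}$. The expectation in (19) is therefore at most $2e^{1/2}\,\mathbb E(\chi+402)^{2j+1}$.

We have $\mathbb E\chi^{2j+1}=\sqrt{\pi/2}\,(2j+1)!!$, so $\|\chi\|_{2j+1}$ is of order $\sqrt j$. Minkowski's inequality then bounds the expectation in (19) by $(2j-1)!!\,e^{C\sqrt j}$. $\square$

### B.3 Proof of Theorem 3.4

**Upper bound.** Measuring continuous time in units of $\Delta^2$, we may take $\Delta=1$. Let $P_s$ denote convolution with $N(0,s\Sigma)$. Inequalities between vectors are coordinatewise. By (3),

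$$e^{-s/2}p\le P_sp\le e^{s/2}p .$$

Define

$$s_J=\frac{\pi^2}{2J},\qquad u_J(s)=\sum_{j<J}\frac{(-s/2)^j}{j!}\mathcal L^jp .$$

Lemma B.1 and $(2j)!\le4^j(j!)^2$ give, for $1\le j\le J$,

$$\frac{(s_J/2)^j}{j!}|\mathcal L^jp|\le j!\,J^{-j}e^{C\sqrt j}\,p\le\delta_j\,p,\qquad\delta_j:=e^{-j+C'\sqrt j}. \tag{20}$$

Put $g_J=u_J(s_J)-10\delta_Jp$. Since $\sum_i\mathcal L^jp_i=0$ for $j\ge1$, the coordinates of $g_J$ sum to $1-10\delta_J$. By (20) and dominated convergence over $j$, we have $g_J/p\to1$ uniformly, at a universal rate.

Let $h_J=s_J-s_{J+1}$. The series telescopes under the backward heat operator:

$$\Big(\partial_s+\frac12\mathcal L\Big)u_J(s)=\frac{(-s/2)^{J-1}}{2\,(J-1)!}\mathcal L^Jp .$$

Integrate the derivative of $P_{s-s_{J+1}}u_J(s)$ over $[s_{J+1},s_J]$ and use (20). This gives

$$|P_{h_J}u_J(s_J)-u_J(s_{J+1})|\le e^{h_J/2}\delta_Jp .$$

Also $|u_{J+1}(s_{J+1})-u_J(s_{J+1})|\le\delta_Jp$. Therefore

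$$g_{J+1}-P_{h_J}g_J\ge\delta_J\Big(10e^{-h_J/2}-10\frac{\delta_{J+1}}{\delta_J}-e^{h_J/2}-1\Big)p .$$

The bracket tends to $8-10/e>0$. So there is a universal $J_0$ such that $g_J\ge0$ and $g_{J+1}\ge P_{h_J}g_J$ for all $J\ge J_0$.

Let $y_J\sim N(r,s_J\Sigma)$ be the running mean at time $1/s_J$. At stage $J_0$, output $i$ with probability $g_{J_0,i}(y_{J_0})$. If stage $J+1$ is reached, output $i$ with probability

$$\frac{(g_{J+1}-P_{h_J}g_J)_i(y_{J+1})}{10\delta_J}.$$

These probabilities sum to $1-\delta_{J+1}/\delta_J$, whatever the data. The stopping stage is thus independent of the data, and it exceeds $J$ with probability $10\delta_J$.

The probability of output $i$ at stage $J+1$ is $P_{s_{J+1}}g_{J+1,i}(r)-P_{s_J}g_{J,i}(r)$. Summing over stages gives $\lim_JP_{s_J}g_{J,i}(r)=p_i(r)$, so the rule is exact. Taking $J=\lfloor\pi^2n/(2\Delta^2)\rfloor$ proves (10), after enlarging $C$ to cover $J<J_0$.

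**Lower bound.** Label the actions so that $\|a_1-a_2\|=\Delta$, and put $\theta=(a_1-a_2)/\Delta$. For real $\zeta$, the likelihood ratio of $r+\zeta A\theta$ to $r$ after $n$ observations is $e^{\zeta U_n-\zeta^2n/2}$, where $U_n$ is a standard Gaussian random walk under $r$.

Suppose an exact rule has uniform tail $O(e^{-\gamma n})$. For complex $\zeta$, define

$$F(\zeta)=\sum_n\mathbb E_r\big[\mathbf 1\{N=n,I=1\}\,e^{\zeta U_n-\zeta^2n/2}\big].$$

The $n$th term is entire, and its modulus is at most

$$e^{(\operatorname{Im}\zeta)^2n/2}\,\mathbb P_{r+(\operatorname{Re}\zeta)A\theta}\{N=n\}.$$

Thus $F$ is analytic in the strip $|\operatorname{Im}\zeta|<\sqrt{2\gamma}$. Exactness gives, first for real $\zeta$ and then throughout the strip,

$$F(\zeta)\sum_jp_j(r)e^{\zeta\langle a_j,\theta\rangle}=p_1(r)e^{\zeta\langle a_1,\theta\rangle}.$$

The sum therefore has no zero in the strip, for any $r$. As $p(r)\to(\frac12,\frac12,0,\ldots,0)$, it converges locally uniformly to a nonzero function that vanishes at $\mathrm i\pi/\Delta$. Hurwitz's theorem forces $\sqrt{2\gamma}\le\pi/\Delta$. $\square$

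## C Proofs for the applications

### C.1 Independent errors

*Proof of Theorem 5.1.* An exact rule has $N\ge1$. Otherwise some action would have probability bounded below uniformly in $r$.

Take an action attaining $v=v(r)\le1/2$. Shift its score by $4L$, in the direction that favors the less likely of that action and its complement. Then $\|\theta\|^2=16L^2/\sigma^2$ and

$$B_r(\theta)=\log(1-v+ve^{4L})-4Lv\ge3L-2L=L .$$

The lower bound follows from (6).

For the upper bound, use the rounds $(n,0)$ with $n=1,2,4,\ldots$ Put $s=\sigma^2/n$, $w_j=p_je^{\sqrt sG_j-s/2}$ and $Z=\sum_jw_j$. Then

$$K(i,j)=\frac{w_je^{s\mathbf 1\{i=j\}}}{Z+(e^s-1)w_i}.$$

We claim that $\mathbb E(1-\alpha)\le1/4$ whenever $s\le L/52$. If $L<13$, this follows from $\alpha\ge e^{-s}$ in Lemma A.2. Suppose $L\ge13$, and note that $e^s\le v^{-1/6}$.

If all $p_i\le1/2$, then $\max_ip_i=v$. We have $\mathbb EZ=1$, and both $\operatorname{Var}Z$ and $\mathbb E\max_iw_i^2$ are at most $ve^s$. Also $1-\alpha\le e^s\max_iw_i/Z$. Splitting on the event $Z<1/2$ gives

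$$\mathbb E(1-\alpha)\le4ve^s+2e^s\sqrt{ve^s}\le6v^{1/4}.$$

Otherwise, say $p_1>1/2$, so that $v=1-p_1$. The first column alone gives $1-\alpha\le e^s\sum_{j\ne1}w_j/w_1$. Its mean is at most $2ve^{2s}\le6v^{1/4}$. Since $6e^{-13/4}<1/4$, the claim holds in both cases.

Let $n_0\le\max\{1,104\sigma^2/L\}$ be the first scheduled size with $s\le L/52$. Earlier rounds cost less than $n_0$ in total. The remaining rounds cost at most $\sum_{u\ge0}4^{-u}2^un_0=2n_0$ in expectation. Lemma A.3 gives exactness. $\square$

### C.2 Matroids

*Proof of Corollary 5.2.* The feature of a basis is $\sigma$ times its indicator vector. All features have the same norm, so additive scores plus constants form a score class. Also $2\sigma^2\le\Delta^2\le2\rho\sigma^2$.

Anari et al. (2018) prove that the basis polynomial $g(z)=\sum_{\text{bases }b}\prod_{l\in b}z_l$ of any matroid is log-concave on the positive orthant. Set $z_l$ equal to the exponential of the reward of element $l$, and let $X$ be the indicator vector of a Gibbs basis. Then

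$$\operatorname{Cov}(X)-\operatorname{diag}(\mathbb EX)=\operatorname{diag}(z)\,\nabla^2\log g(z)\,\operatorname{diag}(z)\preceq0 .$$

Hence $\lambda_*\le\sigma^2$. Apply (7), noting that $x\log(e\Delta^2/x)$ increases on $(0,\Delta^2]$. $\square$

### C.3 Planning

*Proof of Corollary 5.3.* First consider arbitrary rewards in $[-R',R']$. The Gibbs trajectory is a Markov chain. Its probability of moving from $s$ at time $h$ to $s'$ at time $h+h_0$ is proportional to $F(s,s')e^{V(s')}$. Here $V$ is the soft continuation value, and $F$ sums the exponentiated rewards of the connecting action sequences. Reachability gives

$$e^{-h_0R'}\le F(s,s')\le|\mathcal A|^{h_0}e^{h_0R'} .$$

The transition matrix thus has the form $P=\kappa\mathbf 1\mu+(1-\kappa)Q$, with $Q$ stochastic and $\kappa=|\mathcal A|^{-h_0}e^{-2h_0R'}$. For a centered function $f$ of the later state,

$$\operatorname{Var}(Pf)\le(1-\kappa)^2\,\mathbb E\,Q(f^2)\le(1-\kappa)\operatorname{Var}f .$$

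Consequently, functions of the state–action pairs at times $h<h'$ have correlation at most $(1-\kappa)^{\lfloor(h'-h-1)/h_0\rfloor/2}$ in absolute value. Summing these correlations gives, for any functions $f_h$,

$$\operatorname{Var}\Big(\sum_hf_h(s_h,a_h)\Big)\le\Big(1+\frac{4h_0}\kappa\Big)\sum_{h,s,a}f_h(s,a)^2 .$$

That is, $\lambda\le\sigma^2(1+4h_0/\kappa)$.

Now take $n\ge2\sigma^2\log(2H^2|\mathcal S||\mathcal A|)$. With probability at least $1-1/H$, the Gaussian term in (4) changes every reward by at most one. Trajectory features have equal norms, so the penalty in (4) amounts to adding a number in $[0,\sigma^2/n]\subseteq[0,1]$ to each reward.

Use $R'=R+2$ on this event, and $\lambda\le\Delta^2/4\le H\sigma^2/2$ on its complement. Then

$$\bar\lambda_n(r)\le\sigma^2\Big(\frac32+\frac{4h_0}\kappa\Big).$$

Hence $n_*(r)=O(\log 2H)$, and (5) completes the proof. $\square$

### C.4 Bounded rewards

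*Proof of Corollary 5.4.* We convert samples $U_1,U_2,\ldots\in[0,1]$ of unknown mean $\mu$ into one exact $N(\mu,1)$ variable. The tool is the standard Poisson construction for exponentiating a coin (see Dughmi et al., 2017).

Propose $x$ from the density proportional to $\varphi(x)e^{x_+}$, and draw $J\sim\operatorname{Poisson}(|x|)$. Using fresh samples, accept with probability $\prod_{j\le J}U_j$ if $x\ge0$, and with probability $\prod_{j\le J}(1-U_j)$ otherwise. Repeat until acceptance.

Given $x$, the acceptance probability is $e^{x\mu-x_+}$. The accepted value therefore has density proportional to $\varphi(x)e^{x\mu}$, which is $N(\mu,1)$. By Wald's identity, the expected number of samples used is

$$e^{-\mu^2/2}\int|x|\,\varphi(x)e^{x_+}dx\le\varphi(0)+e^{1/2}\big(1+\varphi(1)\big)<3 .$$

Apply this conversion independently to each reward coordinate whenever a Gaussian observation is requested. After division by $\tau$, the coordinate variance is $\tau^{-2}$. For $k$ separate actions, $\Delta^2=2/\tau^2$. Both claims now follow from (7), Corollary 5.2, and a second application of Wald's identity. $\square$
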